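\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1.0in]{geometry}

\title{Lagrangian boundary controllability of a 1-dimensional viscous Burgers fluid with internal point masses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{rmk}[prop]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\crr}{\operatorname{cr}}

\begin{document}
\maketitle

\begin{abstract}
We study a viscous Burgers fluid on an interval which carries $N\ge0$ free point masses, starts from rest, and is driven by smooth Dirichlet controls at both ends. We determine which finite families of fluid particles can be steered to arbitrary ordered positions when the control time is free. This is possible if and only if, for every $k\ge0$, any $2k+4$ consecutive particles of the family enclose at least $k+1$ point masses. Under this condition the targets are reached exactly, with arbitrarily small controls and with the fluid back at rest. Otherwise even approximate controllability fails, whatever the time, the size of the controls and the final velocity. In particular, the Burgers equation without masses can steer three particles but never four. The obstruction comes from an identity for the Schwarzian derivative of the flow map.
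\end{abstract}

\section{Introduction}

This article is concerned with moving given particles of a viscous fluid to given places by acting on the boundary. The fluid fills $\Omega=(-1,1)$ and carries $N\ge0$ point masses $m_1,\dots,m_N>0$. Its motion is governed by
\begin{equation}\label{sys}
\begin{cases}
u_t+uu_x-u_{xx}=0, & t>0,\ x\in\Omega\setminus\{h_1(t),\dots,h_N(t)\},\\
\dot h_k=u(t,h_k), & t>0,\ 1\le k\le N,\\
m_k\ddot h_k=[u_x]_k, & t>0,\ 1\le k\le N,
\end{cases}
\end{equation}
with the Dirichlet controls
\begin{equation}\label{controls}
u(t,-1)=f_-(t),\qquad u(t,1)=f_+(t).
\end{equation}
Here $u$ is the velocity of the fluid, $h_k$ is the position of the $k$-th mass, and $[g]_k=g(t,h_k+0)-g(t,h_k-0)$. The system starts from rest:
\[
u(0,\cdot)=0,\qquad h_k(0)=a_k,\qquad -1<a_1<\dots<a_N<1.
\]
For $N=0$ this is the viscous Burgers equation.

A \emph{trajectory} on $[0,T]$ is a solution with the following regularity. The $h_k$ are smooth and remain distinct and in $\Omega$. The function $u$ is continuous on $[0,T]\times\overline\Omega$, is smooth on each closed region cut out by the curves $h_k$, and vanishes for $t$ near $0$. Its \emph{flow} is defined by
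\[
X_t(t,y)=u(t,X(t,y)),\qquad X(0,y)=y,
\]
so that $X(t,a_k)=h_k(t)$. The trajectory \emph{carries $y$ to $x$} if $X(t,y)$ stays in $\Omega$ for $0\le t\le T$ and $X(T,y)=x$. The flow preserves the order of the particles. We ask for which families of particles this is the only restriction on their final positions.

System \eqref{sys} was introduced by V\'azquez and Zuazua \cite{VZ1,VZ2}. For one unit mass at the origin, its linearization at rest is the heat equation with an internal point mass whose null controllability was proved by Hansen and Martinez \cite{HM}. The linearization says little about our question. If one of its solutions starts and ends at rest, then the displacement $\int_0^Tu\,dt$ is affine in $x$, so at most two positions can be prescribed.

For the nonlinear system with one mass, Doubova and Fern\'andez-Cara \cite{DF} proved local null controllability with two boundary controls, and Liu, Takahashi and Tucsnak \cite{LTT} did so with one. Forces acting on the mass are treated in \cite{CMRT,RRT}. The control of fluid particles, or Lagrangian controllability, was studied by Horsin for the flow of the heat equation in \cite{Ho1}. In \cite{Ho2} he proved a local result for the two ends of an interval of Burgers fluid. Koike, Sueur and Vergara-Hermosilla \cite{KSV} obtained a local result for finitely many particles of a compressible fluid which starts from rest. Global approximate results for other equations can be found in \cite{GH,Ga}, and obstructions to controlling the velocity of a Burgers fluid in \cite{GI,Ma}. To our knowledge the global problem for a finite family of particles has not been settled, even for $N=0$.

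Our main result gives a necessary and sufficient condition.

\begin{thm}\label{thm: main}
Let $y_1<\dots<y_n$ be points of $\Omega$, some of which may coincide with points $a_k$. Let $\nu_{ij}$ be the number of points $a_k$ in the open interval $(y_i,y_j)$. The following statements are equivalent.
\begin{enumerate}[\rm(i)]
\item $j-i\le 2\nu_{ij}+2$ whenever $1\le i<j\le n$.
\item For all $x_1<\dots<x_n$ in $\Omega$ there are $T>0$ and a trajectory on $[0,T]$ which carries each $y_i$ to $x_i$ and satisfies $u(T,\cdot)=0$.
\item The $n$-tuples to which $(y_1,\dots,y_n)$ can be carried, with no restriction on $T$, on the size of $f_\pm$ or on $u(T,\cdot)$, are dense in the set of increasing $n$-tuples of $\Omega$.
\end{enumerate}
In {\rm(ii)} the controls can be taken in $C_c^\infty(0,T)$ and arbitrarily small in any given $C^l$ norm. The time $T$ depends on the targets and on the required smallness.
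\end{thm}

For $N=0$, condition (i) reads $n\le3$. Thus one interval of fluid can be moved onto any other, while a pair of disjoint intervals cannot be moved at will, even approximately. In general at most $2N+3$ particles can be steered. This number is attained by taking three particles in one of the $N+1$ fluid intervals and two in each of the others. The sizes of the masses play no role.

The conditions behind Theorem \ref{thm: main} are inequalities between cross-ratios. A \emph{configuration} is a list $z=(z_1<\dots<z_L)$ of points of $\Omega$ which includes the positions of all the masses. We write $\mu_i\ge0$ for the mass at $z_i$. An index $i\in\{1,\dots,L-3\}$ is \emph{free} if $\mu_{i+1}=\mu_{i+2}=0$, and we set
\begin{equation}\label{cr}
\crr_i(z)=\frac{(z_{i+1}-z_i)(z_{i+3}-z_{i+2})}{(z_{i+2}-z_{i+1})(z_{i+3}-z_i)}.
\end{equation}

\begin{thm}\label{thm: reach}
Let $z$ be an initial configuration and let $\hat z_1<\dots<\hat z_L$ be points of $\Omega$.
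\begin{enumerate}[\rm(a)]
\item If a nonzero trajectory with $u(T,\cdot)=0$ carries $z$ to $\hat z$, then
\begin{equation}\label{decrease}
\crr_i(\hat z)<\crr_i(z)\quad\text{for every free index } i.
\end{equation}
\item Assume that no four consecutive terms of $\mu_2,\dots,\mu_{L-1}$ are all zero. If \eqref{decrease} holds, then for some $T>0$ a trajectory with $u(T,\cdot)=0$ carries $z$ to $\hat z$. The controls can be taken in $C_c^\infty(0,T)$ and arbitrarily small in any given $C^l$ norm.
\end{enumerate}
\end{thm}

In particular, for the Burgers equation without masses, Theorem \ref{thm: reach} describes exactly where up to five particles can be brought to rest.

The negative statements follow from a formula for the Schwarzian derivative of the flow, together with an estimate that does not depend on the controls. For the positive statements we compress all the particles into a small cluster, deform the cluster by shaking it, and expand it again. The shaking motions are found by solving a finite moment problem. Section \ref{sec: prelim} contains the identities, the estimate and the construction of trajectories. The theorems are proved in Section \ref{sec: proofs}.

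\section{Preliminaries}\label{sec: prelim}

We first record some identities which hold along every trajectory. Extend the trajectory by rest to $t<0$. If two particles stay in $\Omega$, then so do all the particles between them, and we only consider particles of this kind. Put
\[
J=X_y,\qquad \Lambda(t,y)=\frac12\int_0^tX_t(\tau,y)^2\,d\tau .
\]
The function $J$ is positive, and it is smooth up to the points $a_k$ from either side. Between these points,
\begin{equation}\label{lagr}
J_t=J\,u_x(t,X),\qquad X_{tt}=u_{xx}(t,X),\qquad J_{tt}=J\,u_{xxx}(t,X).
\end{equation}
Define the potential
\[
P(t,x)=\int_0^t\Big(u_x-\frac{u^2}2\Big)(\tau,-1)\,d\tau+\int_{-1}^xu(t,x')\,dx'+\sum_{h_k(t)<x}m_k\dot h_k(t).
\]
When $P$ is differentiated in time, the jumps of $u_x$ cancel the terms $m_k\ddot h_k$. Therefore
\begin{equation}\label{potential}
P_x=u\quad\text{and}\quad P_t=u_x-\frac{u^2}2\quad\text{away from the masses},\qquad [P]_k=m_k\dot h_k .
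\end{equation}
The derivative of $P$ along a particle is then $u_x+u^2/2$. Integration gives, for $y\notin\{a_1,\dots,a_N\}$,
\begin{equation}\label{bernoulli}
P(t,X(t,y))=\log J(t,y)+\Lambda(t,y).
\end{equation}
Similar formulas for the specific volume are classical for viscous gases \cite{KS}.

\subsection{The Schwarzian derivative of the flow}

The Schwarzian derivative of a function $\phi$ with $\phi'>0$ is
\[
\cS\phi=(\log\phi')''-\tfrac12\big((\log\phi')'\big)^2=-2\psi''/\psi,\qquad \psi=(\phi')^{-1/2}.
\]
It is unchanged when $\phi$ is followed by a M\"obius map, and $(\cS\phi^{-1})\circ\phi=-\cS\phi/(\phi')^2$.

\begin{prop}\label{prop: schwarz}
On every interval with no point $a_k$ in its interior, the map $\phi=X(T,\cdot)$ satisfies
\begin{equation}\label{schwarz}
\cS\phi(y)=\phi'(y)^2\,u_x(T,\phi(y))-\int_0^TJ_t(t,y)^2\,dt .
\end{equation}
\end{prop}

\begin{proof}
By \eqref{lagr}, $\partial_t(\log J)_y=Ju_{xx}$ and $\partial_t(\log J)_{yy}=J^2u_{xxx}+J_yu_{xx}$. Hence
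\[
\partial_t\,\cS X=J^2u_{xxx}=JJ_{tt}=\partial_t(JJ_t)-J_t^2 .
\]
Both $\cS X$ and $JJ_t=J^2u_x$ vanish at $t=0$, and \eqref{schwarz} follows.
\end{proof}

So a flow map between two states of rest has nonpositive Schwarzian derivative away from the masses. The effect of such maps on cross-ratios is well known in one-dimensional dynamics \cite[Chapter IV]{MS}. We include the argument because we need the case of equality.

\begin{cor}\label{cor: cr}
Theorem \ref{thm: reach}{\rm(a)} holds.
\end{cor}

\begin{proof}
Let $i$ be free. By \eqref{schwarz}, $\cS\phi\le0$ on $[z_i,z_{i+3}]$. Compose $\phi$ with a M\"obius map to obtain an increasing map $\tilde\phi$ which fixes $z_i$, $z_{i+1}$ and $z_{i+3}$. This does not change the cross-ratio of the images, and $\psi=(\tilde\phi')^{-1/2}$ is convex. If $\tilde\phi(z_{i+2})>z_{i+2}$, then $\crr_i(\hat z)<\crr_i(z)$ by \eqref{cr}.

Suppose that $\tilde\phi(z_{i+2})\le z_{i+2}$. The mean value theorem gives points $s_1<s_2<s_3$ in the three gaps with $\psi(s_1)=1$, $\psi(s_2)\ge1$ and $\psi(s_3)\le1$. By convexity, $\psi=1$ on $[s_1,s_3]$ and $\psi\ge1$ elsewhere. Thus $\tilde\phi'\le1$, and since $\tilde\phi$ fixes the endpoints it is the identity.

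Now \eqref{schwarz} gives $J_t=0$ on $[0,T]\times[z_i,z_{i+3}]$. In the region swept by these particles we get $u_x=0$, hence $X_{tt}=u_{xx}=0$, and so $u=0$. By \eqref{potential}, $e^{-P/2}$ solves the heat equation away from the masses, so $u$ is analytic in $x$ there. Consequently $u$ vanishes up to the nearest masses. These masses are at rest, so $u_x$ and $P$ have no jump at them and $e^{-P/2}$ solves the heat equation across them. Repeating the argument we find $u\equiv0$, which was excluded.
\end{proof}

\subsection{An estimate independent of the controls}

If the final velocity is free, the first term on the right of \eqref{schwarz} has no sign. We handle it with a one-sided bound for $P$, in the spirit of Moser's logarithmic estimate \cite{Mo}.

\begin{lemma}\label{lem: harnack}
There is a constant $C$, depending only on the masses, with the following property. If $y\notin\{a_1,\dots,a_N\}$ and $X(t,y)$ stays in $\Omega$ on $[0,T]$, then
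\[
\int_\Omega\big(P(T,x)-\Lambda(T,y)\big)_+(1-x^2)^2\,dx\le C\Big(1+\int_{T-1}^TJ(t,y)\,dt\Big).
\]
\end{lemma}

\begin{proof}
Let $\xi(t)=X(t,y)$, $Q=P-\Lambda(T,y)$ and $F(s)=\log(1+e^s)$. We have $F(s)\ge s_+$, $0<F'<1$, $F''>0$ and $F(s)+F'(s)\le Ce^{s/2}$. Let $I(t)$ be the segment between $0$ and $\xi(t)$, and put
\[
\chi(t,x)=(1-x^2)^2+|x|^3\mathbf 1_{I(t)}(x),\qquad H(t)=\int_\Omega F(Q)\chi\,dx .
\]
Differentiate $H$, use \eqref{potential}, and integrate the term containing $u_x$ by parts. This gives
\begin{align*}
\dot H={}&\xi^3\dot\xi\,(F+F')(Q(t,\xi))-\int_\Omega\Big(F''+\frac{F'}2\Big)(Q)\,u^2\chi\,dx-\int_\Omega F'(Q)\,u\chi_x\,dx\\
&-\sum_k\dot h_k\,[(F+F')(Q)]_k\,\chi(t,h_k),
\end{align*}
where $\chi_x$ is the derivative away from $x=\xi$.

Since $\chi_x^2\le C\chi$, we have $|F'u\chi_x|\le\frac14F'u^2\chi+C$. Since $\dot h_k=[Q]_k/m_k$, we have $\dot h_k[F'(Q)]_k\ge0$ and $\dot h_k[F(Q)]_k\ge[F(Q)]_k^2/m_k$. Also $(\partial_xF(Q))^2\le F'(Q)u^2$ away from the masses. Therefore
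\begin{equation}\label{Hdot}
\dot H+\cD\le C+C|\dot\xi|\,e^{Q(t,\xi)/2},\qquad
\cD=\frac14\int_\Omega(\partial_xF(Q))^2\chi\,dx+\sum_k\frac{[F(Q)]_k^2}{m_k}\chi(t,h_k).
\end{equation}

On $I(t)$ the weight $\chi$ is bounded below by a positive absolute constant, and $(1-x^2)^2$ decreases with $|x|$. Hence $\chi\ge c\chi(t,x)$ on the whole segment between $x$ and $\xi$. The Cauchy--Schwarz inequality on this segment yields
\[
F(Q(t,x))\le F(Q(t,\xi))+C\sqrt{\cD/\chi(t,x)},\qquad\text{and so}\qquad H^2\le Ce^{Q(t,\xi)}+C\cD .
\]
By \eqref{bernoulli}, $e^{Q(t,\xi)}=J(t,y)e^{\Lambda(t,y)-\Lambda(T,y)}\le J(t,y)$. Thus \eqref{Hdot} implies
\[
\dot H+cH^2\le g(t):=C\Big(1+J(t,y)+\dot\xi^2e^{\Lambda(t,y)-\Lambda(T,y)}\Big).
\]
The last term in the parentheses has integral at most $2$, because $\dot\xi^2=2\Lambda_t$. The function $\tilde H(t)=H(t)-\int_{T-1}^tg$ is nonincreasing on $[T-1,T]$, and its derivative is at most $-c\tilde H^2$ while it is positive. Hence $\tilde H(T)\le1/c$, which proves the lemma.
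\end{proof}

It follows that an interval of fluid cannot be squeezed arbitrarily while both of its neighbors stay wide.

\begin{prop}\label{prop: squeeze}
Let $b_1<b_2<b_3<b_4$ be points of $\Omega$ with no $a_k$ in $(b_1,b_4)$, and let $D>0$. There is $\delta>0$, independent of the time and of the controls, with the following property. If a trajectory carries $b_i$ to $x_i\in[-\frac12,\frac12]$ for $1\le i\le4$, with $x_2-x_1\ge D$ and $x_4-x_3\ge D$, then $x_3-x_2\ge\delta$.
\end{prop}

\begin{proof}
The constants below depend only on $D$, $b_3-b_2$ and the masses. Since $\int_{b_2}^{b_3}J\,dy\le2$ at all times, there is $y_*\in(b_2,b_3)$ with $\int_{T-1}^TJ(t,y_*)\,dt\le2/(b_3-b_2)$. Let $\phi=X(T,\cdot)$ and $x_*=\phi(y_*)$. On $[x_1,x_4]$ define
\[
\rho=(\phi^{-1})',\qquad \lambda=P(T,\cdot)+\log\rho-\Lambda(T,y_*).
\]
Then $\int\rho\,dx\le2$, and $\lambda(x_*)=0$ by \eqref{bernoulli}. Proposition \ref{prop: schwarz} gives $\cS\phi^{-1}\ge-u_x(T,\cdot)$. As $P_{xx}=u_x$, this means that
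\begin{equation}\label{convex}
\lambda''\ge\tfrac12\big((\log\rho)'\big)^2 .
\end{equation}
In particular $\lambda$ is convex. Lemma \ref{lem: harnack} and the inequality $(\log\rho)_+\le\rho$ show that $\int_{x_*-D}^{x_*+D}\lambda_+\,dx\le C$.

On each side of $x_*$ there is therefore a point at distance between $3D/4$ and $D$ where $\lambda\le C$. By convexity, $\lambda\le C$ for $|x-x_*|\le3D/4$, and also $\lambda(x)\ge-\lambda(2x_*-x)\ge-C$ there. Hence $|\lambda'|\le C$ on $I_*=[x_*-D/2,x_*+D/2]$.

Integrating \eqref{convex} over $I_*$ now bounds the oscillation of $\log\rho$ on $I_*$. Since $\min_{I_*}\rho\le2/D$, we obtain $\rho\le C$ on $I_*$. If $x_3-x_2\le D/2$, then $[x_2,x_3]\subset I_*$ and
\[
b_3-b_2=\int_{x_2}^{x_3}\rho\,dx\le C(x_3-x_2). \qedhere
\]
\end{proof}

\subsection{Trajectories with prescribed Cauchy data}

We construct trajectories by prescribing $u$ and $u_x$ along one particle and solving in the space variable. The controls are then the boundary values \eqref{controls}. This is the flatness method (see \cite{MRR}), combined here with the Hopf--Cole transformation.

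For $R>0$ let $G_R$ be the space of real functions $g\in C^\infty[0,1]$ with
\[
\|g\|_R=\sum_{l\ge0}\frac{R^l}{(l!)^{3/2}}\|g^{(l)}\|_\infty<\infty .
\]
By the Leibniz rule $G_R$ is a Banach algebra. Integration from $0$ is bounded on $G_R$, and comparison of the coefficients gives
\begin{equation}\label{loss}
\|\dot g\|_{R'}\le CR^{-1}(1-R'/R)^{-3/2}\|g\|_R,\qquad 0<R'<R .
\end{equation}
Let $\cG$ be the space of Gevrey functions of order $5/4$ with compact support in $(0,1)$. It is contained in every $G_R$ and is dense in $L^2(0,1)$.

\begin{prop}\label{prop: move}
Fix $L\ge2$, the numbers $\mu_1,\dots,\mu_L\ge0$ and a compact interval $K\subset\Omega$. There is $\eta_0>0$ with the following property. Let $z$ be a configuration in $K$, and let $w,\sigma\in G_1$ vanish near $0$ and $1$, with $\eta=\|w\|_1+\|\sigma\|_1\le\eta_0$. Then there is a trajectory on $[0,1]$, vanishing near $t=0$ and $t=1$, along which all the $z_i$ stay in $\Omega$ and
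\[
X_t(t,z_1)=w(t),\qquad u_x(t,X(t,z_1)+0)=\sigma(t).
\]
Away from the masses, $u$ and each of its derivatives are bounded by $C\eta$, with $C$ independent of $(z,w,\sigma)$. The final configuration depends continuously on $(z,w,\sigma)$.
\end{prop}

\begin{proof}
We first solve the Cauchy problem along one curve. Let $R\le1$ and $\eta=\|w\|_R+\|\sigma\|_R\le1$. The formal solution $\Psi=\sum_{l\ge0}B_l(t)\xi^l/l!$ of
\[
\Psi_{\xi\xi}=\Psi_t-\tfrac12(\sigma+\dot w\xi)\Psi,\qquad \Psi(t,0)=1,\qquad \Psi_\xi(t,0)=0
\]
has coefficients $B_0=1$, $B_1=0$, $B_2=-\sigma/2$, $B_3=-\dot w/2$ and
\[
B_{l+2}=\dot B_l-\tfrac12\sigma B_l-\tfrac l2\dot wB_{l-1},\qquad l\ge2 .
\]
Fix $q\ge3$, and for $l\le q$ let $e_l$ be the norm of $B_l$ in $G_{R_l}$, where $R_l=R\big(\frac34-\frac l{4q}\big)$. By \eqref{loss} we have $e_1,e_2,e_3\le C\eta$ and $e_{l+2}\le Cq^{3/2}e_l+Cq\,e_{l-1}$. Induction gives $e_l\le\eta(Aq^{3/4})^l$ for $1\le l\le q$, with $A$ depending only on $R$. Taking $l=q$ we get
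\[
\|B_q\|_{R/2}/q!\le\eta\,(eA)^qq^{-q/4}.
\]

Hence the series and its $\xi$-derivatives converge in $G_{R/2}$ when any $d\in G_{R/2}$ is substituted for $\xi$, uniformly for bounded $d$. For $\|d\|_{R/2}\le4$ we have $\|\Psi(\cdot,d)-1\|_{R/2}\le C\eta$. So for small $\eta$ the function $V=w-2\Psi_\xi/\Psi$ satisfies
\begin{equation}\label{Vbound}
\|\partial_\xi^lV(\cdot,d)\|_{R/2}\le C_l\eta,\qquad \|d\|_{R/2}\le4,\quad l\ge0,
\end{equation}
and these elements of $G_{R/2}$ depend continuously on $(w,\sigma,d)$. The function $v=V-w$ satisfies
\[
v_t+vv_\xi-v_{\xi\xi}=-2\partial_\xi\frac{\Psi_t-\Psi_{\xi\xi}}{\Psi}=-\dot w .
\]
Thus, if $\dot h=w$, then $u=V(t,x-h(t))$ solves the Burgers equation for $|x-h(t)|\le4$, with $u=w$ and $u_x=\sigma$ on $x=h(t)$. It vanishes on every open time interval on which $w$ and $\sigma$ vanish.

Apply this with $R=1$ and $h(0)=z_1$. The distance $d(t)$ from $h(t)$ to the next particle has to solve
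\[
d(t)=z_2-z_1+\int_0^tv(\tau,d(\tau))\,d\tau .
\]
By \eqref{Vbound}, for small $\eta$ the right side is a contraction of the closed unit ball of $G_{R/2}$ centered at the constant $z_2-z_1$. Its fixed point depends continuously on the data. It is positive because $v(t,0)=0$. To the right of the curve $h+d$ we use the new Cauchy data
\[
w^+=V(\cdot,d),\qquad \sigma^+=V_\xi(\cdot,d)+\mu_2\dot w^+ ,
\]
whose norms in $G_{R/4}$ are at most $C\eta$. We repeat this step until we have passed $z_L$. To the left of the first particle we use the data $(w,\sigma-\mu_1\dot w)$.

The pieces satisfy the transmission conditions in \eqref{sys}. Where $\mu_i=0$ they join smoothly, since the equation determines all derivatives along a curve from the Cauchy data. Finally, the particles move by at most $C\eta$, so they stay in $\Omega$ if $\eta_0$ is small.
\end{proof}

We call this trajectory the \emph{move} with data $(w,\sigma)$, and we call $r=z_L-z_1$ the \emph{size} of $z$.

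\begin{lemma}\label{lem: expansion}
Let $\phi=X(1,\cdot)$ be the flow map of a move. Put $\ell(t)=\int_0^t\sigma$, and let $M(y)$ be the total mass in $(z_1,y)$. Then $\phi(z_1)=z_1+\int_0^1w$, and for $y\in[z_1,z_L]$,
\begin{align}
\log\phi'(y)&=\ell(1)+O(\eta^2r),\label{exp0}\\
\log\phi'(y)&=\ell(1)+\int_{z_1}^y\int_0^1\dot w\,e^{\ell+M(y')w}\,dt\,dy'+O(r^2),\label{exp1}\\
\log\phi'(y)&=\ell(1)-\frac12(y-z_1)^2\int_0^1(\partial_te^{\ell})^2\,dt+O(r^3)\qquad\text{if }w=0.\label{exp2}
\end{align}
The remainders are uniform in $(z,w,\sigma)$.
\end{lemma}

\begin{proof}
At $t=1$ the system is at rest, so $P(1,\cdot)$ is constant. Also $\log J(t,z_1+0)=\ell(t)$. Writing $W=X_t(t,y)-w(t)=\int_{z_1}^yJ_t\,dy'$, we obtain from \eqref{bernoulli}
\begin{equation}\label{exact}
\log\phi'(y)=\ell(1)-\int_0^1\Big(wW+\frac12W^2\Big)dt .
\end{equation}
Since $W=O(\eta r)$, this gives \eqref{exp0}.

The acceleration $X_{tt}$ is continuous in $y$, and its $y$-derivative is bounded by \eqref{lagr}. So every mass has acceleration $\dot w+O(r)$. Adding up the jumps of $u_x$, we find
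\[
\partial_t\log J=u_x(t,X(t,y))=\sigma+M(y)\dot w+O(r).
\]
It follows that $J_t=\partial_te^{\ell+Mw}+O(r)$ and
\[
W=\int_{z_1}^y\partial_te^{\ell+M(y')w}\,dy'+O(r^2).
\]
Substitution in \eqref{exact} gives \eqref{exp2}. After an integration by parts in time it also gives \eqref{exp1}.
\end{proof}

\section{Proof of the controllability results}\label{sec: proofs}

We start with Theorem \ref{thm: reach}(b), and assume its hypotheses in the next two subsections. If $L=1$ we add a massless point, so that $L\ge2$.

\subsection{Reduction to a small cluster}

Fix a compact interval $K\subset\Omega$ which contains $z$ and $\hat z$ in its interior, and fix $\eta\in(0,\eta_0]$. We write $z'\leadsto z''$ if finitely many moves, each starting in $K$ and with data of norm at most $\eta$, carry $z'$ to $z''$. These moves join into one trajectory which ends at rest. Its controls are compactly supported and have $C^l$ norm at most $C_l\eta$. It is therefore enough to prove that $z\leadsto\hat z$ for every small $\eta$.

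Let
\[
\cC=\{\zeta\in\R^L:\ 0=\zeta_1<\zeta_2<\dots<\zeta_L\},
\]
which we regard as an open subset of $\R^{L-1}$. The \emph{shape} of a configuration $z'$ of size $r$ is $(z'-z_1')/r\in\cC$. For $\zeta\in\cC$ and small $\ep>0$, let $\langle\zeta\rangle_\ep$ denote the configuration $\hat z_1+\ep\zeta$. Fix $\beta\in\cG$ with $\int_0^1\beta=1$.

\begin{lemma}\label{lem: cluster}
If $\eta$ is small enough, there are $\ep_j\to0$ and convergent sequences $p^j\to p$ and $\hat p^j\to\hat p$ in $\cC$ such that
\[
z\leadsto\langle p^j\rangle_{\ep_j},\qquad \langle\hat p^j\rangle_{\ep_j}\leadsto\hat z,\qquad \crr_i(\hat p)<\crr_i(p)\ \text{ for every free } i .
\]
\end{lemma}

\begin{proof}
Let $\delta=\eta/\|\beta\|_1$. By \eqref{exp0}, the move $(0,\pm\delta\beta)$ fixes the first point and multiplies each gap by $\exp(\pm\delta+O(\delta^2r))$.

Consider a configuration with first point $\hat z_1$, contained in $[\hat z_1,\hat z_L]$, with gaps $g_i$. For $g'$ in the box $\prod_i[e^{-2\delta}g_i,e^{-\delta/2}g_i]$, apply the move $(0,\delta\beta)$ to the configuration with first point $\hat z_1$ and gaps $g'$. Let $A_i(g')$ be the factor by which it multiplies the $i$-th gap. For small $\delta$, the continuous map $g'\mapsto(g_i/A_i(g'))_i$ sends the box into itself. By Brouwer's theorem it has a fixed point, and this is a preimage of the given configuration under the move.

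Starting from $\hat z$ and taking preimages repeatedly, we obtain configurations $\langle\hat p^j\rangle_{\ep_j}\leadsto\hat z$ with shapes $\hat p^j$ and sizes $\ep_j\le2e^{-j\delta/2}$. At step $j$ the logarithms of the gaps of the shape change by $O(\delta^2\ep_j)$. These changes are summable, with sum $O(\delta)$. So $\hat p^j$ converges to some $\hat p\in\cC$, and $\crr_i(\hat p)=e^{O(\delta)}\crr_i(\hat z)$.

In the same way, repeating the move $(0,-\delta\beta)$ from $z$ produces configurations whose sizes tend to $0$ and whose shapes converge to some $p\in\cC$, with $\crr_i(p)=e^{O(\delta)}\crr_i(z)$. For large $j$ we can stop at size exactly $\ep_j$, by using $(0,-s\delta\beta)$ with a suitable $s\in[0,1]$ as the last move. We then bring the first point from $z_1$ to $\hat z_1$ by moves of the form $(\delta'\beta,0)$, whose number does not depend on $j$. By \eqref{exp0} they multiply the gaps by $1+O(\ep_j)$. The result is $\langle p^j\rangle_{\ep_j}$ with $p^j\to p$.

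We discard finitely many $j$. The inequalities for the cross-ratios follow from \eqref{decrease} when $\delta$ is small.
\end{proof}

We now describe the motions available to a small cluster. A function $Y(x)$, which may also depend on $\zeta$, is identified with the vector field
\[
\dot\zeta_i=Y(\zeta_i)-Y(\zeta_1)
\]
on $\cC$, and its flow is denoted by $e^{tY}$. Constants give the zero field. Call $k$ a \emph{node} if $k=1$, $k=L$ or $\mu_k>0$. The \emph{basic fields} are
\begin{equation}\label{basic}
\pm x,\qquad \pm(x-\zeta_k)_+^2\quad(k<L\text{ a node}),\qquad -x^3 .
\end{equation}
They are smooth on $\cC$, since the sign of $\zeta_i-\zeta_k$ is fixed there.

\begin{lemma}\label{lem: euler}
Let $Y$ be a basic field, and let $\mathcal B$ be a compact set of pairs $(t,\zeta)$ with $t\ge0$ for which $e^{tY}\zeta$ is defined. For small $\ep$ there are continuous maps $E_\ep:\mathcal B\to\cC$ such that $\langle\zeta\rangle_\ep\leadsto\langle E_\ep(t,\zeta)\rangle_\ep$, and $E_\ep(t,\zeta)\to e^{tY}\zeta$ uniformly on $\mathcal B$ as $\ep\to0$.
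\end{lemma}

\begin{proof}
We construct moves, depending continuously on $s\in[0,1]$, which return the first point to $\hat z_1$ and act on $\zeta$ by
\begin{equation}\label{step}
\zeta\mapsto\zeta+s\tau Y(\zeta)+O(\ep\tau).
\end{equation}
Here $\tau=\tau(\ep)>0$ tends to $0$, and the remainder is uniform in $s$ and locally uniform in $\zeta$. This is a step of Euler's scheme. If $t\le t_0$ on $\mathcal B$, then $q=\lceil t_0/\tau\rceil$ steps with $s=t/(q\tau)$ define a continuous map which differs from $e^{tY}\zeta$ by $O(\ep+\tau)$, as required.

For $Y=\pm x$ take $w=0$ and $\sigma=\pm s\ep\beta$. Then \eqref{exp0} gives \eqref{step} with $\tau=\ep$.

For $Y=-x^3$ take $w=0$ and $\sigma=\dot\ell$, where $e^\ell=1+\gamma\sqrt s\,\beta$. The constant $\gamma>0$ is fixed so small that $\|\sigma\|_1\le\eta$. Then \eqref{exp2} gives \eqref{step} with $\tau=\frac16\gamma^2\ep^2\int_0^1\dot\beta^2$.

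For $Y=\pm(x-\zeta_k)_+^2$ fix a nonzero $w\in\cG$ with $\int_0^1w=0$ and $\|w\|_1\le\eta/2$. The function $M(y)$ takes finitely many values $M$. Since $k$ is a node, the values taken for $y>z_k$ differ from those taken for $y<z_k$. The functions $\dot we^{Mw}$ are linearly independent, as one sees on an interval where $\dot w\ne0$. By the density of $\cG$, the moment problem
\[
\int_0^1\vartheta\,\dot w\,e^{M(y)w}\,dt=
\begin{cases}2,& z_k<y<z_L,\\ 0,& z_1<y<z_k,\end{cases}
\]
has a solution $\vartheta\in\cG$, which does not depend on the positions of the points. Take $\sigma=\dot\ell$ with $e^\ell=1\pm\gamma s\vartheta$, where $\gamma>0$ is so small that $\|\sigma\|_1\le\eta/2$. Because $\int_0^1\dot we^{Mw}dt=0$, formula \eqref{exp1} becomes
\[
\log\phi'(y)=\pm2\gamma s\,(y-z_k)_++O(r^2).
\]
This is \eqref{step} with $\tau=\gamma\ep$.
\end{proof}

\subsection{The reachable set}

Let $\cR$ be the set of $\zeta\in\cC$ for which there are $\zeta^j\to\zeta$ with $z\leadsto\langle\zeta^j\rangle_{\ep_j}$ for all large $j$. This set is closed in $\cC$, and it contains $p$. By Lemma \ref{lem: euler} it is invariant under the forward flows of the basic fields.

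We enlarge this family of fields by the saturation technique of geometric control theory \cite{Ju}. We use Bony's criterion \cite{Bo,Re}: a relatively closed subset $\cR$ of an open set in Euclidean space is invariant under the forward flow of a locally Lipschitz field $Y$ if and only if $Y(\zeta)\cdot\mathbf n\le0$ whenever $\zeta\in\cR$ and the open ball with center $\zeta+\mathbf n$ and radius $|\mathbf n|$ does not meet $\cR$.

\begin{lemma}\label{lem: saturation}
The set $\cR$ contains the open set $\cU=\{\zeta\in\cC:\ \crr_i(\zeta)<\crr_i(p)\text{ for every free } i\}$.
\end{lemma}

\begin{proof}
Let $\cK$ be the set of smooth fields on $\cC$ whose forward flows preserve $\cR$, and let $\cL=\cK\cap(-\cK)$. By Bony's criterion, $\cK$ is a convex cone which contains every smooth pointwise limit of its elements, and $\cL$ is stable under multiplication by smooth functions of $\zeta$.

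Fix a node $k$, and write $\xi=x-\zeta_k$ and $\xi_\pm=\max(\pm\xi,0)$. The fields $x$ and $x^2$ belong to $\cL$, the latter being the basic field of the node $1$. It follows from \eqref{basic} that
\[
\xi,\ \xi_+^2,\ \xi_-^2\in\cL,\qquad -\xi^3\in\cK .
\]
For $\kappa_\pm>0$, the field $\kappa_-\xi_-^2-\kappa_+\xi_+^2$ belongs to $\cL$. In the coordinates $\zeta_i-\zeta_k$, its time one map acts by
\[
\Phi(\xi)=\frac{\xi}{1+\kappa_+\xi_++\kappa_-\xi_-}.
\]
A point belongs to $\cR$ if and only if its image under this map does. Hence $\cK$ contains the pullback of $-\xi^3$, which is
\[
-\frac{\Phi(\xi)^3}{\Phi'(\xi)}=-\frac{\xi^3}{1+\kappa_+\xi_++\kappa_-\xi_-}.
\]
Letting one of the two parameters tend to infinity, we obtain for every $\kappa>0$
\begin{equation}\label{onesided}
-\frac{\xi_+^3}{1+\kappa\xi_+}\in\cK,\qquad \frac{\xi_-^3}{1+\kappa\xi_-}\in\cK .
\end{equation}

For fixed $s>0$ and $\kappa\to\infty$,
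\[
\frac{s^3}{1+\kappa s}=\frac{s^2}\kappa-\frac s{\kappa^2}+\frac1{\kappa^3}+O(\kappa^{-4}).
\]
In \eqref{onesided} the quadratic terms belong to $\cL$ and can be removed. Multiplying what remains by $\kappa^2$ and passing to the limit gives $\xi_+\in\cK$ and $-\xi_-\in\cK$. Since $\xi_+-\xi_-=\xi\in\cL$, we conclude that
\begin{equation}\label{kinks}
\xi_+,\ \xi_-\in\cL .
\end{equation}
Now the linear terms can be removed as well. Multiplying by $\kappa^3$ gives
\begin{equation}\label{shrink}
-\mathbf 1_{\{\xi>0\}}\in\cK,\qquad \mathbf 1_{\{\xi<0\}}\in\cK .
\end{equation}
These fields shorten one gap adjacent to the node and leave all the other gaps unchanged.

Let $\zeta^*\in\cU$. Call the points from one node to the next, ends included, a \emph{block}. The four points belonging to a free index lie in one block. By hypothesis a block has at most five points, so it carries at most two free cross-ratios. The first gap of a block enters only the first of them, and the last gap enters only the last. The quantity \eqref{cr} decreases continuously to $0$ when one of its outer gaps does. So the flows of \eqref{shrink} lead from $p$ to a point of $\cR$ with the same free cross-ratios as $\zeta^*$.

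Finally, let $k<l$ be consecutive nodes. The fields
\[
(x-\zeta_k)_+-(x-\zeta_l)_+\qquad\text{and}\qquad (x-\zeta_k)_+(\zeta_l-x)_+
\]
are combinations, with smooth coefficients, of the fields $\xi_+$ and $\xi_+^2$ of these two nodes. By \eqref{kinks} they belong to $\cL$. The first dilates the block. The second acts on it by the M\"obius maps which fix its ends. Neither changes the other gaps or the free cross-ratios.

Using them we give each block the same length as in $\zeta^*$, and we give its first interior point, if there is one, the same relative position. The two blocks then agree up to translation. Indeed, blocks of four or five points with equal consecutive cross-ratios differ by a M\"obius map, and a M\"obius map with three fixed points is the identity. Thus $\zeta^*\in\cR$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: reach}]
Part (a) is Corollary \ref{cor: cr}. For part (b) it remains to pass from approximate to exact steering.

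The bracket of the fields $x^i$ and $x^l$ is $(l-i)x^{i+l-1}$. So the Lie algebra generated by the basic fields contains every $x^l$ with $l\ge1$. By the Vandermonde determinant these fields span $\R^{L-1}$ at each point of $\cC$.

Krener's theorem (\cite{Kr}, \cite[Chapter 3]{Ju}) states that, under this rank condition, from any point some composition of $L-1$ flows of the family has full rank with respect to the times, at positive times which can be taken arbitrarily small. We apply it at $\hat p\in\cU$ to the opposites of the basic fields. We obtain basic fields $Y_1,\dots,Y_{L-1}$ and $t^*\in(0,\infty)^{L-1}$ such that
\[
\Gamma(t)=e^{-t_{L-1}Y_{L-1}}\circ\dots\circ e^{-t_1Y_1}(\hat p)
\]
has an invertible derivative at $t^*$, and $\zeta^*=\Gamma(t^*)\in\cU$. Put
\[
E(t,\zeta)=e^{t_1Y_1}\circ\dots\circ e^{t_{L-1}Y_{L-1}}(\zeta).
\]
Differentiating the identity $E(t,\Gamma(t))=\hat p$ shows that $E(\cdot,\zeta^*)$ maps a small closed ball around $t^*$ diffeomorphically onto a neighborhood of $\hat p$.

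By Lemma \ref{lem: saturation} there are $\zeta^j\to\zeta^*$ with $z\leadsto\langle\zeta^j\rangle_{\ep_j}$. Applying Lemma \ref{lem: euler} to each of the $L-1$ flows, we get continuous maps $E^j$ on the ball, converging uniformly to $E(\cdot,\zeta^*)$, such that $\langle\zeta^j\rangle_{\ep_j}\leadsto\langle E^j(t)\rangle_{\ep_j}$. Since $\hat p^j\to\hat p$, the Brouwer degree of $E^j$ at $\hat p^j$ is $\pm1$ for large $j$. Hence $E^j(t)=\hat p^j$ for some $t$, and
\[
z\leadsto\langle\zeta^j\rangle_{\ep_j}\leadsto\langle\hat p^j\rangle_{\ep_j}\leadsto\hat z . \qedhere
\]
\end{proof}

\subsection{The counting condition}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Clearly (ii) implies (iii).

\emph{{\rm(i)} implies {\rm(ii)}.} Let $z$ be the configuration formed by the $y_i$ and the $a_k$, and call the $y_i$ \emph{marked}. Every massless point of $z$ is marked. Four consecutive massless points would violate (i), so Theorem \ref{thm: reach}(b) applies. It suffices to choose targets for the unmarked points so that \eqref{decrease} holds.

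Join $z_i$ to $z_{i+3}$ by an edge whenever $i$ is free. The components of this graph are paths, and we claim that each has at most one marked vertex. Otherwise there are two marked vertices with only unmarked vertices, say $\nu$ of them, on the path between. The open interval that they bound then contains exactly $\nu$ masses and $2\nu+2$ marked points. This contradicts (i).

Root each path at its marked vertex, or at any vertex if it has none. Assign to each edge its endpoint farther from the root. This assigns to each free index $i$ an unmarked point, either $z_i$ or $z_{i+3}$, and different indices receive different points.

Give the marked points their targets $x_1,\dots,x_n$, and let $\delta>0$ be small. If $z_i$ is assigned to $i$, put $\hat z_i=\hat z_{i+1}-\delta$. If $z_{i+3}$ is assigned to $i$, put $\hat z_{i+3}=\hat z_{i+2}+\delta$. This makes sense because $z_{i+1}$ and $z_{i+2}$ are marked. Place the remaining targets anywhere in $\Omega$ in the correct order. By \eqref{cr}, every free index satisfies
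\[
\crr_i(\hat z)\le\frac{\delta}{\hat z_{i+2}-\hat z_{i+1}},
\]
and the denominator does not depend on $\delta$. So \eqref{decrease} holds for small $\delta$. Theorem \ref{thm: reach}(b) gives (ii), together with the assertion about the controls.

\emph{{\rm(iii)} implies {\rm(i)}.} Suppose that (i) fails, and take a violating pair $(i,j)$ with $j-i$ minimal. Put $\nu=\nu_{ij}$. The pair $(i+1,j)$ satisfies the inequality, so $j-i=2\nu+3$. Rename $y_i,\dots,y_j$ as $y_0,\dots,y_{2\nu+3}$, and let $\alpha_1<\dots<\alpha_\nu$ be the initial positions of the masses strictly between $y_0$ and $y_{2\nu+3}$.

Let $1\le k\le\nu$. By minimality, $(y_0,y_{2k+1})$ contains at least $k$ masses and $(y_{2k},y_{2\nu+3})$ contains at least $\nu-k+1$. Hence $y_{2k}<\alpha_k<y_{2k+1}$. Set $\alpha_0=y_0$ and $\alpha_{\nu+1}=y_{2\nu+3}$. Then each of the quadruples
\begin{equation}\label{chain}
\alpha_k<y_{2k+1}<y_{2k+2}<\alpha_{k+1},\qquad 0\le k\le\nu,
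\end{equation}
has no mass strictly between its ends. Let $D=1/(4n)$, and let $\delta$ be the smallest of the constants that Proposition \ref{prop: squeeze} gives for these quadruples.

Consider the increasing $n$-tuples of targets in $(-\frac12,\frac12)$ which satisfy, with the same renaming,
\[
x_{2k+1}-x_{2k}>2D\quad(0\le k\le\nu+1),\qquad x_{2k+2}-x_{2k+1}<\delta\quad(0\le k\le\nu).
\]
They form a nonempty open set. Suppose that a trajectory reaches one of them, and let $l_k$ and $r_k$ be the final left and right outer gaps of the quadruple \eqref{chain}. Then
\[
l_0>2D,\qquad r_\nu>2D,\qquad r_k+l_{k+1}>2D\quad(0\le k<\nu).
\]
For the first $k$ with $r_k\ge D$ we therefore also have $l_k\ge D$. The final middle gap of this quadruple is less than $\delta$, which contradicts Proposition \ref{prop: squeeze}. So (iii) fails.
\end{proof}

\begin{rmk}
The number $2N+3$ is the dimension of the space of continuous piecewise quadratic functions with $N$ break points. Three dimensions come from the M\"obius group. Each mass adds the field $\xi_+^2$, which is produced by shaking, and the field $\xi_+$ in \eqref{kinks}, which is produced by concentrating the dissipative term of \eqref{schwarz} on one side of the mass. Our proofs give no useful bound on the control time. They also do not describe the full reachable set when a block has six or more points, and they do not treat a fluid which is initially in motion.
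\end{rmk}

\end{document}
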